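# The cost of an unknown truncation point for power series distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer showed that estimating a fixed finite truncation domain leaves the asymptotic variance of discrete Stein estimators unchanged. We determine the smallest loss that any estimator can achieve uniformly in the upper truncation point. We consider squared error in one-parameter power series families with regular tails, on a compact parameter interval. The minimax loss amounts to an unbounded number of observations, and we identify it with its exact asymptotic constant. For geometric tails it has order $(\log n)^2$. For the Poisson distribution with mean $\theta$ it is $\kappa(\log n/\log\log n)^2/\theta$, where $\kappa\in[1/64,1/16]$ is determined by a differential equation. The maximum likelihood and conditional maximum likelihood estimators have the much larger constants $0.461\ldots$ and $0.647\ldots$, while one-step corrections of a closed-form Stein estimator come arbitrarily close to $\kappa$.

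**Keywords:** deficiency; discrete distributions; minimax estimation; Stein's method; truncated distributions

## 1 Introduction

The endpoint of a finitely supported distribution appears in a sample with probability exponentially close to one. It therefore seems harmless to replace an unknown truncation point by the sample maximum. Fischer [8], who adapted Stein's method of moments [6] to discrete distributions, confirmed this for a fixed finite domain: the Stein estimator has the same limit law whether the domain is known or estimated [8, Theorem 4.4].

The simulations in [8] nevertheless show a loss. For the Poisson distribution with parameter $1$ on $\{0,\dots,80\}$ and $n=50$, the mean squared error (MSE) of the maximum likelihood estimator (MLE) rises from $0.020$ to $0.024$ when the domain is estimated [8, Tables 4 and 8]. We ask how much of such a loss is unavoidable.

We measure it by the deficiency $D_n$, in the spirit of Hodges and Lehmann [10]. It is defined so that the MSE equals $1+D_n/n$ times the Cramér–Rao bound for a known domain. Thus $D_n$ is approximately the number of observations lost. When the domain is known, $D_n$ can be kept bounded.

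Consider probabilities proportional to $w_k\theta^k$, where $w_{k+1}/w_k\to r<\infty$ and $\log(w_{k+1}/w_k)=o(k)$. Let $u_n$ and $V$ be the $(1-1/n)$-quantile and the variance of the untruncated law. We prove that the minimax value of $D_nV/u_n^2$, over all upper truncation points and all $\theta$ in a compact interval, converges to $\sup_\theta\kappa(r\theta)$. The function $\kappa$ is the same for all families and takes values in $(0,1)$. Hence first-order efficiency is attainable uniformly in the truncation point, but no estimator has bounded deficiency.

The closest earlier work concerns continuous truncated exponential families with a fixed truncation point. Bar-Lev [4] showed that the MLE and the MLE conditional on the extreme observation have the same limit law as the MLE for a known domain. Akahira [1, 2] computed the second-order losses of the conditional and bias-adjusted MLE. Both equal the squared standardized score at the truncation point, which corresponds to the constant $1$ in our normalization. The results of [12, 13] on unknown truncation sets concern sample and computational complexity and do not reach this precision.

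Our lower bound holds for all estimators, and its value is specific to the lattice. Discrete maxima oscillate with $n$, and Poisson maxima concentrate on two values [3]. This limits how well a change in $\theta$ can be hidden by moving the truncation point, and leads to an eigenvalue problem with a monotonicity constraint. The connection between second-order minimaxity and eigenvalue problems is due to Levit [14] and Bickel [5]. We also use the van Trees argument [9] and Huber's variational description of Fisher information [11].

The results have some limitations. The least favorable truncation points grow with $n$, so there is no conflict with [8]. The asymptotics are logarithmic, and we make no claim about small samples. For $r>0$ the nearly optimal corrections come from a minimax theorem and are not given by a formula. In $\mathbb Z^d$ we treat only independent coordinates.

Section 2 gives the estimators and the results. Section 3 solves the deterministic problems behind $\kappa$, and Section 4 reduces the statistical problem to them.

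## 2 Estimation

**Assumption 2.1.** The weights $w_k>0$, $k\in\mathbb N_0$, satisfy $w_{k+1}/w_k\to r\in[0,\infty)$ and $\log(w_{k+1}/w_k)=o(k)$. The set $K\subset(0,1/r)$ is a compact interval with nonempty interior.

This assumption is in force throughout. For $b\in\{1,2,\dots,\infty\}$ let $\mathbb P_{\theta,b}$ have mass function
$$p_{\theta,b}(k)=\frac{w_k\theta^k}{Z_b(\theta)},\quad 0\le k\le b,\qquad Z_b(\theta)=\sum_{k\le b}w_k\theta^k .$$
Its mean and variance are $\mu_b(\theta)$ and $V_b(\theta)$, and $V=V_\infty$. We observe an i.i.d. sample $X_1,\dots,X_n$ with maximum $M$. The Cramér–Rao bound for known $b$ is $\theta^2/(nV_b)$, so the deficiency of an estimator $T$ is
$$D_n(T;\theta,b)=n^2V_b(\theta)\,\mathbb E_{\theta,b}\big[(T/\theta-1)^2\big]-n .$$
We measure it in units of
$$\Lambda_n(\theta)=\frac{u_n(\theta)^2}{V(\theta)},\qquad u_n(\theta)=\min\{k:\mathbb P_{\theta,\infty}(X>k)\le 1/n\}.$$

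A dot denotes differentiation in $\eta=\log\theta$, and a prime denotes differentiation in $z\in\mathbb R$. We always write $t=e^z$ and put
$$\varphi(z)=\frac{t}{e^t-1},\qquad W(z)=\Big(\frac{t/2}{\sinh(t/2)}\Big)^2,\qquad \mathcal LB=B^2+2B'.$$
Then $0<W<1$, $W=\varphi(\varphi+t)$ and $\varphi'=\varphi-W$.

We now define the constants. For $s>0$ let $\psi_s$ be the solution on $[\log 2s,\infty)$ of
$$4\psi_s''=(s^2-W)\psi_s,\qquad \psi_s(\log2s)=1,\qquad 2\psi_s'(\log 2s)=s\coth s,$$
and set
$$\kappa(0)=\inf\{s^2:\psi_s\text{ has no zero}\}.$$
For $0<q<1$ put $c=\log(1/q)$, $\alpha=q/(1-q)$ and $\rho_q(z)=(1-e^{-t})e^{-\alpha t}$. Call a nonnegative $\psi\in H^1(\mathbb R)$ *feasible* if
$$(\psi^2/\rho_q)(z)\ge(\psi^2/\rho_q)(z-c)\quad\text{for all }z,$$
and set
$$\kappa(q)=\sup\Big\{\int(W\psi^2-4\psi'^2)\,dz:\ \psi\text{ feasible},\ \int\psi^2dz=1\Big\}.$$

Next we define the estimators. Fix a compact interval $K'\subset(0,1/r)$ containing $K$ in its interior, and let $[\,\cdot\,]$ denote projection onto $K'$. Let $N_k$ count the observations equal to $k$. The test function $\mathbb 1\{k=1\}$ belongs to the Stein class of [8] for every $b$ and gives the estimator
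$$\tilde\theta=\Big[\frac{w_0N_1}{w_1N_0}\Big].$$
For $m\ge1$ put
$$\lambda_m(\theta)=n\log\frac{Z_m(\theta)}{Z_{m-1}(\theta)},\qquad y_m=\log\lambda_m .$$
Let $B_0(z)$ and $B_1(\theta,z)$ be smooth and bounded, with bounded derivatives. We require that they and their first $z$-derivatives tend to zero as $z\to+\infty$, uniformly in $\theta$. With $\hat V=\overline{X^2}-\overline X^2$, define
$$\hat\theta_n=\Big[\tilde\theta+\frac{\tilde\theta}{\hat V}\Big(\overline X-\mu_M(\tilde\theta)+\frac{h_M(\tilde\theta)}n\Big)\Big],\qquad h_m=\dot y_m\big(B_1(\theta,y_m)+B_0(y_{m+1})-\varphi(y_m)\big).\tag{1}$$
If $N_0N_1=0$, let $\hat\theta_n$ be a fixed point of $K$. Once $B_0$ and $B_1$ are chosen, (1) needs no optimization.

**Theorem 2.2.** Under Assumption 2.1, with the infimum taken over all estimators,
$$\lim_{n\to\infty}\ \inf_T\ \sup_{\theta\in K,\ 1\le b\le\infty}\frac{D_n(T;\theta,b)}{\Lambda_n(\theta)}=\kappa_K:=\sup_{\theta\in K}\kappa(r\theta).$$
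For every $\varepsilon>0$ there are $B_0,B_1$, not depending on $n$, for which (1) satisfies $\limsup_n\sup_{\theta,b}D_n/\Lambda_n\le\kappa_K+\varepsilon$. If $b$ is known, there is an estimator with $D_n=O(1)$ uniformly in $\theta\in K$ and $b$.

**Theorem 2.3.** We have $1/64\le\kappa(0)\le1/16$, and $0<\kappa(q)<1$ for $0<q<1$. As $q\uparrow1$,
$$1-\kappa(q)\sim\frac{4\pi^2}{\log^2(1-q)}.$$

The constant $1$ of the continuous theory thus reappears, very slowly, as the lattice becomes fine relative to the tail. Numerical integration gives $\kappa(0)\approx0.034$. This decimal value is not used in any proof.

Let $\hat\theta_n^{\rm ML}$ maximize the likelihood of $\mathbb P_{\theta,M}$ over $K'$. Let $\hat\theta_n^{\rm CML}$ maximize the conditional likelihood given $M$ over $K'$.

**Theorem 2.4.** Under Assumption 2.1 with $r=0$, the limit of $\sup_{\theta\in K,\,b}D_n/\Lambda_n$ is
$$\max_{t>0}t(2-t)e^{-t}=0.461\ldots\ \text{ for }\hat\theta_n^{\rm ML},\qquad \max_{t>0}\frac{t^2}{e^t-1}=0.647\ldots\ \text{ for }\hat\theta_n^{\rm CML}.$$

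**Example 2.5.** For the Poisson distribution, $r=0$, $V=\theta$ and $u_n\sim\log n/\log\log n$. Therefore
$$\inf_T\sup_{\theta\in K,\,b}\theta D_n(T;\theta,b)\sim\kappa(0)\Big(\frac{\log n}{\log\log n}\Big)^2 .$$
Asymptotically, the worst-case deficiency of the MLE is more than seven times the optimum. That of the conditional MLE is more than ten times the optimum.

**Example 2.6.** For the logarithmic distribution, shifted to start at zero, $w_k=1/(k+1)$ and $r=1$. The constant is $\sup_{\theta\in K}\kappa(\theta)$, and $\Lambda_n\sim(\log n)^2/(V\log^2\theta)$. The same formulas hold for the negative binomial distribution with known shape.

## 3 The limit problems

We begin with $q=0$.

**Lemma 3.1.** Let $s,\varepsilon>0$.

**(a)** If $\psi_s$ has no zero, there are $B_0,B_1\in C_c^\infty(\mathbb R)$ with
$$\mathcal LB_0\le s^2+\varepsilon,\qquad e^{-t}\mathcal LB_0+(1-e^{-t})(W+\mathcal LB_1)\le s^2+\varepsilon.$$

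**(b)** If $\psi_s$ has a zero, there are nonnegative, compactly supported $g_0,g_1\in H^1(\mathbb R)$, not both zero, with $e^tg_0^2\ge g_1^2/(1-e^{-t})$ and
$$\int(Wg_1^2-4g_1'^2-4g_0'^2)\ge(s^2-\varepsilon)\int(g_0^2+g_1^2).$$

*Proof.* Define
$$(B_0,B_1)=\begin{cases}(s-t,\ s+\varphi),&t\le2s,\\(-s,\ 2\psi_s'/\psi_s),&t\ge2s,\end{cases}$$
where $B_1$ is defined up to the first zero of $\psi_s$. Both functions are continuous. For $t<2s$, direct computation gives
$$\mathcal LB_0=s^2-t(2s+2-t),\qquad W+\mathcal LB_1=s^2+(2s+2-t)\varphi .$$
For $t>2s$, both left-hand sides equal $s^2$. Since $(1-e^{-t})\varphi=te^{-t}$, in both ranges
$$\mathcal LB_0\le s^2,\qquad e^{-t}\mathcal LB_0+(1-e^{-t})(W+\mathcal LB_1)=s^2.\tag{2}$$

(a) For $t>2s$ we have $2B_1'\le s^2-B_1^2$. Hence $B_1$ is bounded above, and a value below $-s$ would force it to reach $-\infty$ at a finite $z$. So $B_1$ is bounded.

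Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on a long interval and has a small derivative. Then $\mathcal L(\chi B)\le\chi\mathcal LB+2|\chi'B|$. Also $(1-e^{-t})W\to0$ as $|z|\to\infty$. By (2), the functions $\chi B_i$ satisfy the required bounds almost everywhere with $\varepsilon/2$ in place of $\varepsilon$. They are Lipschitz and the coefficients are uniformly continuous, so mollification completes the proof.

(b) For $t\le2s$ put $g_0^2=t^se^{-t}$ and $g_1^2=t^s(1-e^{-t})$. Then $2g_i'/g_i=B_i$, and we use this equation to continue both functions. After the first zero of $\psi_s$, set $g_1=0$. Both functions lie in $H^1$. Integration by parts gives
$$\int(Wg_1^2-4g_1'^2-4g_0'^2)=\int g_0^2\mathcal LB_0+\int_{\{g_1>0\}}g_1^2(W+\mathcal LB_1)=s^2\int(g_0^2+g_1^2).$$

The logarithm of $e^t(1-e^{-t})g_0^2/g_1^2$ vanishes for $t\le2s$. Afterwards its derivative is $C-B_1$, where $C=t+\varphi-s$. We have $C=B_1$ at $t=2s$, and
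$$W+\mathcal LC=s^2+(t+\varphi)(t+2-2s)>s^2\qquad(t\ge2s).$$
The comparison principle gives $C\ge B_1$, which proves the pointwise inequality. Finally, multiply $g_0$ and $g_1$ by a common cutoff. ∎

For $0<q<1$, let $\mathcal M_q$ be the set of measures $\rho$ on $\mathbb R$ of mass at most one for which $\tilde\rho=\rho/\rho_q$ satisfies $\tilde\rho(A)\le\tilde\rho(A+c)$ for all Borel sets $A$. This set is convex and vaguely compact. Since $\rho_q(z)\le e^z$, comparison with the interval $(-c,0]$ gives
$$\rho\big((-(j+1)c,-jc]\big)\le C_qq^j,\qquad \rho\in\mathcal M_q,\ j\ge0.$$
Consequently $\rho\mapsto\int v\,d\rho$ is continuous on $\mathcal M_q$ for every bounded continuous $v$ that vanishes at $+\infty$. The set $\mathcal M_q$ contains the measures
$$\nu_{q,y}=\exp(\alpha e^y)\sum_{j\ge0}\rho_q(y+jc)\,\delta_{y+jc},\qquad y\in\mathbb R,$$
whose masses telescope to one.

*Proof of Theorem 2.3.* **The bounds for $q=0$.** For $C_a=-s+(t/2+a)/(e^t-1)$ we compute
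$$(e^t-1)^2(W+\mathcal LC_a-s^2)=(a-t/2)^2+(e^t-1)\big((1-2a-s)t-2as\big).\tag{3}$$
Let $B_1=2\psi_s'/\psi_s$. At $t=2s$, the difference $C_a-B_1$ has the sign of $s+a-2se^{2s}$.

For $s=1/4$ and $a=1/2$, this sign is negative and (3) is nonpositive for $t\ge1/2$. Thus $B_1\ge C_a$, the function $\psi_s$ has no zero, and $\kappa(0)\le1/16$.

For $s\le1/8$ and $a=1/4$, the sign is positive and (3) is nonnegative for $t\ge2s$. The difference $\Delta=C_a-B_1$ stays positive and satisfies
$$2\Delta'\ge-(C_a+B_1)\Delta\ge-2C_a\Delta.$$
Since $C_a\to-s$, the function $B_1$ cannot remain bounded. By the proof of Lemma 3.1(a), $\psi_s$ has a zero. Hence $\kappa(0)\ge1/64$.

**The bounds for $0<q<1$.** Compactness gives $\kappa(q)\le\max_{\mathcal M_q}\int W\,d\rho<1$.

For positivity, let $A=\rho_q'/\rho_q=\varphi-\alpha t$. This function decreases strictly from $1$ to $-\infty$, and $A'=A-W$. Integration by parts therefore gives $\int\rho_qA^2=\int\rho_qW$. So the functional defining $\kappa(q)$ vanishes at $\psi^2=\rho_q$.

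Choose $z_0$ with $A(z_0)=-1$, and replace $\rho_q(z)$ by $\rho_q(z_0)e^{z_0-z}$ for $z>z_0$. The new $\psi$ is feasible because $\psi^2/\rho_q$ is nondecreasing. The term $\int W\psi^2$ increases. The term $4\int\psi'^2$ decreases, since
$$\int_{z_0}^\infty\rho_qA^2>-\int_{z_0}^\infty\rho_qA=\rho_q(z_0).$$
After normalization this proves $\kappa(q)>0$.

**The limit $q\uparrow1$.** Put $\ell=\log(1/c)\sim|\log(1-q)|$. Take
$$\psi(z)=\sin\frac{\pi(z+\ell-\sqrt\ell)}{\ell-2\sqrt\ell}\qquad\text{on }[-\ell+\sqrt\ell,\,-\sqrt\ell-1].$$
Extend it by zero on the left, and continuously by a multiple of $e^{-z}$ on the right. Then $(\log\psi)'\ge-1$ wherever $\psi>0$. In that region $t\ge ce^{\sqrt\ell}$, so for $q$ near $1$
$$\rho_q(z)/\rho_q(z-c)\le e^{c-qt}\le e^{-2c}.$$
Thus $\psi$ is feasible. Normalizing and using $1-W\le\min(1,e^{2z})$ gives $1-\kappa(q)\le(4\pi^2+o(1))/\ell^2$.

Conversely, let $\psi$ be normalized and feasible with $\int((1-W)\psi^2+4\psi'^2)=O(\ell^{-2})$. The mass of $\psi^2$ on $[0,\infty)$ tends to zero. Its mass on $(-\infty,-\ell-\sqrt\ell]$ also tends to zero, by feasibility. Indeed, for $jc\in[\sqrt\ell-c,\sqrt\ell]$, the bound $\alpha\le1/c$ gives $\rho_q(z)/\rho_q(z+jc)=O(e^{-\sqrt\ell})$ on this half-line.

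The functions $\sqrt\ell\,\psi(\ell\,\cdot)$ are bounded in $H^1$. Their weak limits have unit $L^2$ norm and support in $[-1,0]$. Wirtinger's inequality yields $\liminf\ell^2\int4\psi'^2\ge4\pi^2$. ∎

**Lemma 3.2.** Let $r>0$ and $\varepsilon>0$. There is a smooth compactly supported $B_1(\theta,z)$ such that
$$\int\big(W+\mathcal LB_1(\theta,\cdot)\big)\,d\nu_{r\theta,y}\le\kappa_K+\varepsilon\qquad\text{for all }\theta\in K,\ y\in\mathbb R.$$

*Proof.* Fan's theorem [7] allows a maximum over a compact convex set to be interchanged with an infimum over a convex set, provided the function is continuous and concave in the first variable and convex in the second. For fixed $q$ it gives
$$\Gamma:=\inf_{B\in C_c^\infty}\max_{\rho\in\mathcal M_q}\int(W+\mathcal LB)\,d\rho=\max_{\rho\in\mathcal M_q}\inf_{B\in C_c^\infty}\int(W+\mathcal LB)\,d\rho .$$
Here $\Gamma\ge0$ because $0\in\mathcal M_q$. Let $\rho$ be a maximizer and put $J=\int W\,d\rho-\Gamma$. Then $\int\mathcal LB\,d\rho\ge-J$ for all $B$. Optimizing over multiples of $B$ gives
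$$\Big(\int B'd\rho\Big)^2\le J\int B^2d\rho.$$

By the Riesz theorem, the distributional derivative of $\rho$ is $f\rho$ for some $f$ with $\int f^2d\rho\le J$. This derivative is a finite measure, so $\rho$ has a density. The derivative is then an integrable function, so the density is absolutely continuous. Its square root $\psi$ is feasible and satisfies $4\int\psi'^2\le J$. Hence
$$\Gamma\le\int(W\psi^2-4\psi'^2)\le\rho(\mathbb R)\kappa(q)\le\kappa(q).$$

For fixed $B\in C_c^\infty$, the integral $\int(W+\mathcal LB)\,d\nu_{q,y}$ is continuous in $(q,y)\in(0,1)\times(-\infty,\infty]$, with value zero at $y=\infty$. If $y<-R$, choose $\bar y\in(y+c\mathbb N)\cap[-R,-R+c)$. Then $\nu_{q,y}$ is within $O(e^{-R})$ of $\nu_{q,\bar y}$ in total variation, locally uniformly in $q$. So the supremum of the integral over $y$ is continuous in $q$.

Each $\theta\in K$ therefore has a neighborhood on which a single $B$ satisfies the asserted bound. Combine finitely many of these functions by a smooth partition of unity in $\theta$, and use the convexity of $B\mapsto\mathcal LB$. ∎

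## 4 Unknown truncation point

All estimates below are uniform in $b$ and in $\theta$ on compact subsets of $(0,1/r)$. On such sets $X$ has a uniformly bounded exponential moment. The quantities $V_b$, $p_{\theta,b}(0)$ and $p_{\theta,b}(1)$ are bounded away from zero.

We have $\lambda_m=n\log(1+w_m\theta^m/Z_{m-1})$. The fraction is exponentially small in $m$, and the derivatives of $\log Z_{m-1}$ are bounded because they are cumulants. This gives the following facts.

* **(P1)** $\dot y_m=m+O(1)$, and the second and third derivatives of $y_m$ are $O(1)$.
* **(P2)** As $m\to\infty$, we have $\lambda_m\sim np_{\theta,\infty}(m)$, $\lambda_{m+1}/\lambda_m\to r\theta$ and $y_m-y_{m+1}=o(m)$.

In particular, $\lambda_m$ decreases at least geometrically beyond a fixed index, and it has order $n$ for fixed $m$. This implies a third fact.

* **(P3)** For fixed $R$, the largest $k$ with $y_k\ge-R$ equals $u_n+O(1)$, as does every $k$ with $|y_k|\le R$. The probability $\mathbb P(M>u_n+j)$ decays geometrically in $j$. If $j_n\to\infty$, then $y_m\to\infty$ uniformly over $m\le u_n-j_n$.

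For $m\le b$, conditioning on $M\le m$ turns a sample from $\mathbb P_{\theta,b}$ into a sample from $\mathbb P_{\theta,m}$. We use the conventions $\lambda_0=\infty$ and $\dot y_0=h_0=\mu_0=0$. Then
$$\mathbb P_{\theta,b}(M=m)=(1-e^{-\lambda_m})\exp\Big(-\sum_{m<j\le b}\lambda_j\Big).\tag{4}$$
The score of the sample with respect to $\eta$ is $S=\sum_i(X_i-\mu_b)$. The score of $M$ is $\sigma_M=\mathbb E[S\mid M]$, where
$$\sigma_m=n(\mu_m-\mu_b)+\dot y_m\varphi(y_m).$$

**Lemma 4.1.** For $0\le m_0\le b$, the Fisher information about $\eta$ in $\max(M,m_0)$ is $\mathbb E[\dot y_M^2W(y_M);M>m_0]$. In particular,
$$\mathbb E[\sigma_M^2]=-\mathbb E[\dot\sigma_M]=\mathbb E[\dot y_M^2W(y_M)].$$

*Proof.* Put $Q_m=1-e^{-\lambda_m}$. By (4), the score of $\max(M,m_0)$ is
$$\sum_{m_0<m\le b}\mathbb 1\{M\le m\}\big(\mathbb 1\{M=m\}-Q_m\big)\frac{\dot Q_m}{Q_m(1-Q_m)}.$$
The $m$th term is centered given $M\le m$, and the terms with larger index are constant on that event. So the terms are orthogonal. The $m$th term has second moment $\mathbb P(M=m)\dot y_m^2W(y_m)$. The identity for $\dot\sigma_M$ follows by differentiating $\sum_m\mathbb P(M=m)=1$ twice. ∎

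The next lemma expresses the deficiency through the law of the maximum alone.

**Lemma 4.2.** The estimator (1) satisfies $D_n/\Lambda_n=\mathbb E_{\theta,b}[v_M]+o(1)$, uniformly in $\theta\in K$ and $b$. Here $v_0=0$ and, for $m\ge1$,
$$v_m=W(y_m)+\big(B_1(\theta,y_m)+B_0(y_{m+1})\big)^2+2B_1'(\theta,y_m)+2B_0'(y_{m+1}).$$
The same formula holds for $\hat\theta_n^{\rm ML}$ with $(B_0,B_1)=(0,\varphi)$, and for $\hat\theta_n^{\rm CML}$ with $B_0=B_1=0$.

*Proof.* Write $O_*(a_n)$ for a variable whose $L^p$ norms are all $O(a_n)$, $p<\infty$, outside an event whose probability decays faster than every power of $n$. Such events can be ignored, because the estimators are bounded and the terms we integrate have polynomially bounded moments.

**Step 1: moment bounds.** Put
$$\beta_m=\dot y_m\big(B_1(\theta,y_m)+B_0(y_{m+1})\big),\qquad G_m=\beta_m-\sigma_m=n(\mu_b-\mu_m)+h_m.$$
Let $e_m=\mathbb P_{\theta,b}(X>m)$. The difference $\mu_b-\mu_m$ is the derivative of $\log(1+(Z_b-Z_m)/Z_m)$. At every $\vartheta$ with $|\log(\vartheta/\theta)|\le n^{-1/3}$, this difference and its first two derivatives are therefore bounded by
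$$C\,\mathbb E_{\theta,b}\big[X^3e^{n^{-1/3}X};X>m\big]\le C'e_m^{9/10},$$
using Hölder's inequality. Moreover, $\mathbb P(ne_M>x)\le e^{-x}$. By (P1), $h_m$ and its first two derivatives are $O(m^3)$. Hence, for every $p<\infty$,
$$\Big\|\sup_\vartheta\big(|G_M|+|\dot G_M|+|\ddot G_M|\big)(\vartheta)\Big\|_p=O(n^{1/10}).\tag{5}$$
The same bound holds with $M$ replaced by the maximum of $n-1$ or $n-2$ observations.

**Step 2: expansion.** Before projection, (1) equals
$$T_b+\frac{\tilde\theta\,G_M(\tilde\theta)}{n\hat V},\qquad T_b=\tilde\theta+\frac{\tilde\theta}{\hat V}\big(\overline X-\mu_b(\tilde\theta)\big).\tag{6}$$
The quantities $T_b$, $\tilde\theta$ and $\hat V$ are functions of $N_0/n$, $N_1/n$, $\overline X$ and $\overline{X^2}$. Near the expectations of these means they are smooth, with uniformly bounded derivatives. Taylor's theorem gives
$$nV_b(T_b/\theta-1)=S+nQ+O_*(n^{-1/2}),\qquad\log(\tilde\theta/\theta)=\overline{\xi(X)}+O_*(n^{-1}).$$
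Here $Q$ is a quadratic form, with bounded coefficients, in the centered means, and
$$\xi(k)=\frac{\mathbb 1\{k=1\}}{p_{\theta,b}(1)}-\frac{\mathbb 1\{k=0\}}{p_{\theta,b}(0)},\qquad \mathbb E\xi(X)=0,\qquad \mathbb E[(X-\mu_b)\xi(X)]=1.$$
A product of three centered means has expectation $O(n^{-2})$, so $\mathbb E[SnQ]=O(1)$. In particular,
$$D_n([T_b];\theta,b)=O(1).\tag{7}$$

Write $G=G_M(\theta)$ and $\dot G=\dot G_M(\theta)$. The projection is inactive outside a negligible event. By (5) and (6),
$$nV_b(\hat\theta_n/\theta-1)=S+nQ+\big(1+O_*(n^{-1/2})\big)G+\dot G\,\overline{\xi(X)}+O_*(n^{-1/2}).$$
Squaring and applying Hölder's inequality to the error terms gives
$$V_bD_n=\mathbb E[G^2]+2\mathbb E[SG]+2\mathbb E\big[S\,\overline{\xi(X)}\,\dot G\big]+O(1+\|G\|_2).\tag{8}$$

**Step 3: the third expectation in (8).** It equals
$$(n-1)\mathbb E[(X_1-\mu_b)\xi(X_2)\dot G_M]+\mathbb E[(X_1-\mu_b)\xi(X_1)\dot G_M].$$
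Let $L=\max(X_3,\dots,X_n)$. By centering, we may replace $\dot G_M$ in the first term by
$$\dot G_{L\vee X_1\vee X_2}-\dot G_{L\vee X_1}-\dot G_{L\vee X_2}+\dot G_L .$$
This vanishes unless $X_1,X_2>L$. By exchangeability, that event has probability at most $2/(n(n-1))$. Hölder's inequality and (5) bound the first term by $O(n^{1+1/10-3/2})=o(1)$.

Deleting $X_1$ changes the maximum with probability at most $1/n$. The same argument shows that the second term is $\mathbb E[\dot G]+o(1)$.

**Step 4: evaluation.** We have $\mathbb E[SG]=\mathbb E[\sigma_MG]$. Lemma 4.1, (P1) and (P3) give $\|G\|_2=O(u_n)$. Substituting $G=\beta_M-\sigma_M$ in (8) yields
$$V_bD_n=\mathbb E\big[\dot y_M^2W(y_M)+\beta_M^2+2\dot\beta_M\big]+O(u_n)=\mathbb E[M^2v_M]+O(u_n).$$
The $v_m$ are bounded. By (P3) they tend to zero uniformly for $m\le u_n-\sqrt{u_n}$, and the contribution of $M>u_n+\sqrt{u_n}$ is negligible. In the remaining range $M/u_n\to1$. That range occurs only if $b>u_n-\sqrt{u_n}$, in which case $V_b/V\to1$. This proves the formula for (1).

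**Step 5: likelihood estimators.** Both log-likelihoods are concave in $\eta$. With the stated choices of $B_0$ and $B_1$, their likelihood equations are $\overline X=\mu_b-G_M/n$. Put $\check\theta=\mu_b^{-1}(\overline X)$. By (5), outside a negligible event the maximizer is unique and equals
$$\check\theta+\frac{\check\theta\,G_M(\check\theta)}{nV_b(\check\theta)}+O_*(n^{-3/2}).$$
This has the form (6) with $\check\theta$ in place of $T_b$ and $\tilde\theta$. Steps 2–4 apply with $\xi(k)=(k-\mu_b)/V_b$. ∎

For the lower bound we use an inequality that holds at every sample size.

**Lemma 4.3.** Let $1\le m_0<m_1<\infty$, $\bar M=\max(M,m_0)$ and $P_m=\mathbb P_{\theta,m_1}(\bar M=m)$. Let $\phi_{m_0},\dots,\phi_{m_1}\in H^1(\mathbb R)$ be nonnegative functions of $\eta$ supported in $\log K$. Suppose that $\sum_m\int\phi_m^2=1$ and that $\phi_m^2/P_m$ is nonincreasing in $m$.

Then there is a prior $\Pi$, concentrated on $\eta\in\operatorname{supp}\phi_{m_0}$ and $m_0\le b\le m_1$, such that every estimator satisfies
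$$\mathbb E_\Pi\Big[\frac{V^2D_n+n(V-V_b)^2}{V_b}\Big]\ge\sum_{m>m_0}\int\dot y_m^2W(y_m)\phi_m^2\,d\eta-\sum_{m\ge m_0}\int(2\dot\phi_m+\gamma\phi_m)^2d\eta,\tag{9}$$
where $\gamma=\dot V/V-1$.

*Proof.* Put $\omega_m=\phi_m^2/P_m$ and $\omega_{m_1+1}=0$. Give $(\eta,b)$ the density $(\omega_b-\omega_{b+1})\mathbb P_{\theta,m_1}(M\le b)$. Summing over $b$, the joint density of $\eta$ and the sample $\mathbf k$ is
$$F(\eta,\mathbf k)=\omega_{\bar M}\,\mathbb P_{\theta,m_1}(\mathbf k)=\phi_{\bar M}^2\,\mathbb P_{\theta,m_1}(\mathbf k\mid\bar M).$$
It has total mass one. On $\{F>0\}$ define
$$Y=\partial_\eta\log(VF/\theta)=U+2\dot\phi_{\bar M}/\phi_{\bar M}+\gamma,\qquad U=S-\mathbb E[S\mid\bar M].$$
The conditional score $U$ does not depend on $b$ and is centered given $(\eta,\bar M)$. By Lemma 4.1,
$$\mathbb E_{\theta,b}[U^2]=nV_b-\mathbb E_{\theta,b}[\dot y_M^2W(y_M);M>m_0].$$
Thus $\mathbb E[Y^2]$ equals $n\mathbb E_\Pi[V_b]$ minus the right-hand side of (9).

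The sample space is finite, and integration by parts gives
$$\mathbb E[V(T/\theta-1)Y]=\sum_{\mathbf k}\int(T-\theta)\,\partial_\eta(VF/\theta)\,d\eta=\mathbb E_\Pi[V].$$
Expanding $\mathbb E[(nV(T/\theta-1)-Y)^2]\ge0$ proves (9). Jensen's inequality extends it to randomized estimators. ∎

*Proof of Theorem 2.2.* The assertion for known $b$ is (7).

**Upper bound.** By Lemma 4.2 it suffices to bound $\mathbb E[v_M]$. Fix a large $R$ and let $k$ be the largest index with $y_k\ge-R$. For large $n$,
$$\mathbb P(M>k)\le\sum_{m>k}\lambda_m\le Ce^{-R},$$
with $C$ independent of $R$. By conditioning on $M\le k$, we may assume $b\le k$ at the price of an error $O(e^{-R})$. We let $R\to\infty$ after $n\to\infty$.

Suppose $r=0$, $B_1$ does not depend on $\theta$, and $B_0$ is supported in $(-R,R)$. By (P2), $\min_{m<k}y_m\to\infty$. Hence (4) gives
$$\mathbb E_{\theta,b}[v_M]=o(1)+\begin{cases}0,&b\le k-2,\\ \mathcal LB_0(y_k),&b=k-1,\\ \big(e^{-t}\mathcal LB_0+(1-e^{-t})(W+\mathcal LB_1)\big)(y_k),&b=k.\end{cases}\tag{10}$$
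Now apply Lemma 3.1(a) with $s^2$ close to $\kappa(0)$.

Suppose $r>0$. Take $B_0=0$ and $B_1$ from Lemma 3.2. Along any sequence of pairs $(\theta,b)$ with $b\le k$, pass to a subsequence with $\theta\to\theta_0$ and $y_b\to y\in[-R,\infty]$. If $y=\infty$, then $\min_{m\le b}y_m\to\infty$ and $\mathbb E[v_M]\to0$. Otherwise (P2) gives $y_{b-j}\to y+jc$ for each $j\ge0$, where $c=-\log(r\theta_0)$. By (4), the law of $y_M$ converges weakly to $\nu_{r\theta_0,y}$. Lemma 3.2 then bounds the limit of $\mathbb E[v_M]$ by $\kappa_K+\varepsilon$.

**Lower bound.** Fix $\theta_0\in K$. For $\vartheta\in K$, let $m$ be the largest index with $y_m(\vartheta)\ge0$. By (P2), $m\to\infty$ and $y_m(\vartheta)=o(m)$, uniformly in $\vartheta$. By (P1), $y_m$ has a zero within $o(1)$ of $\vartheta$. Letting $\vartheta$ approach $\theta_0$ sufficiently slowly from the interior of $K$, we obtain $m_n\to\infty$ and $\theta_n\in K$ with
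$$\theta_n\to\theta_0,\qquad y_{m_n}(\theta_n)=0,\qquad m_n\operatorname{dist}(\theta_n,\partial K)\to\infty .$$

Use the local parameter $z=m_n\log(\theta/\theta_n)$, and take $m_0=m_n+i_0$ and $m_1=m_n+i_1$. For $r>0$, choose $i_1=-i_0=j$ and $c=-\log(r\theta_0)$. For $r=0$, choose $i_0=-1$ and $i_1=0$, and read $ic$ as zero when $i=0$.

For $i_0<i\le i_1$, the function $y_{m_n+i}$ converges to $z-ic$ in $C^1$ on compact sets of $z$. By (4), each $P_{m_n+i}$, $i_0\le i\le i_1$, converges in the same sense to a positive function $P_i^*(z)$.

Suppose that $f_{i_0},\dots,f_{i_1}\in H^1$ are nonnegative, compactly supported and not all zero, and that $f_i^2/P_i^*$ is nonincreasing in $i$. Apply Lemma 4.3 with
$$\phi_{m_n+i}=C_nf_i(z)\sqrt{P_{m_n+i}/P_i^*(z)},$$
where $C_n$ normalizes. The right-hand side of (9), divided by $m_n^2$, converges to
$$\mathcal E(f)=\frac{\sum_{i>i_0}\int W(z-ic)f_i^2-4\sum_{i\ge i_0}\int f_i'^2}{\sum_{i\ge i_0}\int f_i^2}.$$

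On the support of the prior, $u_n/m_n\to1$ by (P3), and $\mathbb P_{\theta,\infty}(X>b)=O(1/n)$. Hölder's inequality gives $|V-V_b|=O(n^{-9/10})$. Reweight $\Pi$ by $V^2\Lambda_n/V_b=m_n^2(1+o(1))$ and normalize it to a prior $\Pi_n$. Then
$$\inf_T\mathbb E_{\Pi_n}[D_n/\Lambda_n]\ge\mathcal E(f)-o(1).\tag{11}$$
It remains to choose $f$.

For $r=0$, we have $P_{-1}^*=e^{-t}$ and $P_0^*=1-e^{-t}$. If $s^2<\kappa(0)$, then $\psi_s$ has a zero. Lemma 3.1(b), with $(f_{-1},f_0)=(g_0,g_1)$, gives $\mathcal E(f)\ge s^2-\varepsilon$.

For $r>0$, let $\psi$ be normalized and feasible for $q=r\theta_0$. For an integer $N\ge1$ put $\chi(z)=\cos(\pi z/(2Nc))\mathbb 1\{|z|\le Nc\}$, and define
$$f_i(z)=\chi(z)\psi(z-ic)\quad(-j<i\le j),\qquad f_{-j}(z)=\frac{\chi(z)\psi(z+jc)}{\sqrt{1-\exp(-e^{z+jc})}}.$$
Summing the geometric series in the limit of (4) shows that, for $-j\le i\le j$,
$$f_i^2/P_i^*=\chi(z)^2\exp(-\alpha e^{z-jc})\,(\psi^2/\rho_q)(z-ic).$$
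This is nonincreasing in $i$ by feasibility. For almost every $z$, with sums over $i\in\mathbb Z$,
$$\sum_i\chi^2(z+ic)=N,\qquad\sum_i(\chi\chi')(z+ic)=0,\qquad\sum_i\chi'^2(z+ic)=\frac{\pi^2}{4Nc^2}.$$
As $j\to\infty$, we have $f_{-j}\to0$ in $H^1$, and therefore
$$\mathcal E(f)\to\int(W\psi^2-4\psi'^2)-\frac{\pi^2}{N^2c^2}.$$
Let $N\to\infty$, and take the supremum over $\psi$ and $\theta_0$. ∎

*Proof of Theorem 2.4.* Formula (10) applies with $B_0=0$ and with $B_1=\varphi$ or $B_1=0$. In these two cases its last line is, respectively,
$$(1-e^{-t})(W+\mathcal L\varphi)=t(2-t)e^{-t},\qquad(1-e^{-t})W=\frac{t^2}{e^t-1}.$$
Together with Lemma 4.2 this gives the upper bounds. Every value $t=e^z$ is reached in the limit by taking $b=m_n$ and $\theta=\theta_ne^{z/m_n}$, with $m_n,\theta_n$ as in the preceding proof. ∎

**Remark 4.4.** Suppose the lower endpoint $a<b$ is also unknown but lies in a fixed finite set. The sample minimum differs from $a$ with uniformly exponentially small probability. Since our estimators are bounded, estimating $a$ changes their deficiency by $o(1)$.

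**Remark 4.5.** Consider $d$ independent coordinates, each with its own parameter and satisfying Assumption 2.1, truncated to an unknown rectangle $\prod_i\{0,\dots,b_i\}$. For fixed $d$, the minimax value of the sum of the normalized deficiencies converges to the sum of the $d$ constants. Coordinatewise estimation gives the upper bound. For the lower bound, use the product of the priors in (11), under which the other coordinates only supply independent randomization.
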